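# A Short Proof of the Complexity of Student-Project-Resource Matching-Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the student-project-resource problem, students are matched to projects, and the seats of a project come from the indivisible resources allocated to it. Ismaili (2018) proved that deciding whether a stable matching exists is $\mathrm{NP}^{\mathrm{NP}}$-complete, and that finding a nonwasteful matching is $\mathrm{FP}^{\mathrm{NP}}[\log]$-hard. Each proof passes through a new number-partition problem, whose strong hardness is obtained by writing three-dimensional matchings into the digits of integers.

We prove both theorems directly from Boolean formulas, with no intermediate problem and no digit encoding. One construction, adapted from a known graph-balancing gadget, serves for both. The hardness of nonwastefulness follows by taking disjoint copies of it. For stability, the extra quantifier costs one student per outer literal. Both theorems remain true when every resource has capacity one or two.

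## 1 Model

We recall the model of Ismaili [9].

**Definition 1.1 (SPR instance).** An instance has finite sets $S$ of students, $P$ of projects and $R$ of resources. Each student $s$ has a strict order $\succ_s$ on $P\cup\{\emptyset\}$, and each project $p$ has a strict order $\succ_p$ on $S\cup\{\emptyset\}$. Each of them *accepts* whatever it ranks above $\emptyset$. A resource $r$ has a positive integer capacity $q_r$ and a nonempty set $T_r\subseteq P$ of compatible projects.

**Definition 1.2 (Matching, allocation, feasibility).** A *matching* $Y$ is a set of mutually acceptable pairs $(s,p)$, at most one per student. We write $Y(s)$ for the project of $s$ (or $\emptyset$), and $Y(p)$ for the set of students at $p$. An *allocation* $\mu$ sends each resource $r$ to a project $\mu(r)\in T_r$, where it provides $q_r$ seats. It *seats* $Y$ if every project $p$ gets at least $|Y(p)|$ seats in total. In that case $Y$ and $(Y,\mu)$ are called *feasible*.

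Every subset of a feasible matching is feasible. This property is called *heredity*.

**Definition 1.3 (Nonwastefulness, fairness, stability).** Let $Y$ be feasible, and let $(s,p)$ be mutually acceptable with $p\succ_s Y(s)$. This pair is

- *claiming* if moving $s$ to $p$, and no one else, gives a matching that some allocation seats;
- *envious* if $s\succ_p s'$ for some $s'\in Y(p)$.

The matching is *nonwasteful* if it has no claiming pair, *fair* if it has no envious pair, and *stable* if it has neither.

**Example 1.4 (No stable matching [9, 10]).** Take students $s_a,s_b$, projects $p_a,p_b$, and one resource $r^*$ of capacity one that is compatible with both projects. The preferences are

$$
\begin{aligned}
s_a&: p_a\succ p_b\succ\emptyset, &\qquad p_a&: s_b\succ s_a\succ\emptyset,\\
s_b&: p_b\succ p_a\succ\emptyset, &\qquad p_b&: s_a\succ s_b\succ\emptyset.
\end{aligned}
$$

At most one student is matched. If none is, then $(s_a,p_a)$ is claiming. Otherwise, by symmetry, let $p_a$ be the occupied project. If it holds $s_a$, then $(s_b,p_a)$ is envious. If it holds $s_b$, then $(s_b,p_b)$ is claiming.

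## 2 The Complexity of SPR

We treat all five SPR problems of [9]. The main results are Theorems 2.6 and 2.9.

**Definition 2.1 (Computational problems).** Each problem takes an SPR instance as input.

- SPR/FA: is a given matching $Y$ feasible?
- SPR/Nw/Verif: is a given feasible $(Y,\mu)$ nonwasteful?
- SPR/Nw/Find: output a nonwasteful $(Y,\mu)$.
- SPR/Stable/Verif: is a given feasible $(Y,\mu)$ stable?
- SPR/Stable/Exist: is there a stable matching?

*Reminder (Computational complexity).* We use two classical facts about formulas in conjunctive normal form (CNF), and no other hardness result.

- SAT, which asks whether a CNF formula is satisfiable, is NP-complete [6].
- The following problem is $\mathrm{NP}^{\mathrm{NP}}$-complete [13, 15]. We call it ∃∀-Unsat. Given a CNF formula $\varphi(x,y)$ on disjoint sets of variables $x$ and $y$, is there an assignment of $x$ that has no extension satisfying $\varphi$? (This is the usual problem $\exists x\,\forall y\,\psi$, with $\psi=\neg\varphi$ in disjunctive normal form.)

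The classes $\mathrm{FP}^{\mathrm{NP}}[\mathrm{poly}]$ and $\mathrm{FP}^{\mathrm{NP}}[\log]$ allow polynomial time and, respectively, polynomially or logarithmically many queries to SAT. Hardness refers to metric reductions [11]. Such a reduction maps an input to one instance of the target problem, then recovers its answer from the input and any solution of that instance, both in polynomial time.

**Theorem 2.2.** SPR/FA *is NP-complete.*

*Proof.* An allocation is a certificate. By Lemma 2.4 below, the matching of all students of the following instance $I(\varphi)$ is feasible if and only if $\varphi$ is satisfiable. ∎

**Definition 2.3 (The instance $I(\varphi)$).** Let $\varphi$ be a CNF formula with $m$ clauses, and let $d(\ell)\le m$ be the number of clauses that contain literal $\ell$. Every project has its *own* students. They accept only this project, and it accepts only them, in an arbitrary order. The projects are:

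- for each clause $C$, a project $p_C$ with one *clause student*;
- for each variable $v$ and each $\ell\in\{v,\neg v\}$, a project $p_\ell$ with $d(\ell)$ *literal students*.

The resources are:

- for each variable $v$, a resource $r_v$ of capacity $m+1$, compatible with $p_v$ and $p_{\neg v}$;
- for each clause $C$ and each $\ell\in C$, a resource $r_{\ell,C}$ of capacity one, compatible with $p_\ell$ and $p_C$.

This instance is built in polynomial time. Every allocation *encodes* a truth assignment: of the two literals $v$ and $\neg v$, the true one is the one whose project receives $r_v$.

**Lemma 2.4.** *The following hold in $I(\varphi)$.*

*(a) Every assignment $\alpha$ is encoded by an allocation $\mu_\alpha$ that seats all literal students and the student of every clause satisfied by $\alpha$.*

*(b) An allocation that seats all students encodes an assignment that satisfies $\varphi$.*

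*Proof.* (a) Send each $r_v$ to the project of its true literal. Send $r_{\ell,C}$ to $p_C$ if $\ell$ is true, and to $p_\ell$ otherwise. A true literal gets $m+1$ seats, a false literal $\ell$ gets $d(\ell)$ seats, and a satisfied clause gets at least one.

(b) Each clause project $p_C$ receives some $r_{\ell,C}$ with $\ell\in C$. Then $p_\ell$ has at most $d(\ell)-1$ unit resources for $d(\ell)$ students. So it holds the resource of its variable, and $\ell$ is true. ∎

In this construction the formula is stored in the compatibility sets rather than in the capacities. This is why we need no strongly hard number problem.

### 2.1 The Complexity of Nonwastefulness

We begin with verification, and then show that one nonwasteful matching answers many SAT queries at once.

**Theorem 2.5.** SPR/Nw/Verif *is coNP-complete, even if every student accepts only one project.*

*Proof.* A claiming pair with its new allocation certifies a no-instance.

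For hardness, take a CNF formula $\varphi$ and a fresh variable $z$. Form $\varphi'$ by adding $\neg z$ to every clause and then adding the clause $(z)$. Thus $\varphi'$ is satisfiable if and only if $\varphi$ is. In $I(\varphi')$, let $Y$ match everyone except the student of $(z)$. By Lemma 2.4(a), $(Y,\mu_\alpha)$ is feasible for the all-false assignment $\alpha$. The unmatched student has a claim exactly when all students can be seated. By Lemma 2.4, this happens exactly when $\varphi'$ is satisfiable. ∎

**Theorem 2.6.** SPR/Nw/Find *is in $\mathrm{FP}^{\mathrm{NP}}[\mathrm{poly}]$. It is $\mathrm{FP}^{\mathrm{NP}}[\log]$-hard, even if every student accepts only one project.*

*Proof.* For membership, run serial dictatorship [8] with an oracle for SPR/FA. Each student in turn takes her best mutually acceptable project that keeps the matching feasible, if there is one. By heredity, a project that she could claim at the end was available at her turn, so the result is nonwasteful. To find an allocation, shrink the sets $T_r$ to singletons one at a time, using the oracle to preserve feasibility.

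For hardness, consider a polynomial-time machine that makes $O(\log n)$ queries to SAT on an input of length $n$. Simulate it, within its time and query bounds, on each of the polynomially many sequences of possible answers. List all the formulas $\varphi_1,\dots,\varphi_k$ that it queries. By Lemma 2.7 below, one nonwasteful matching tells us which of them are satisfiable. A last simulation with the correct answers gives the output of the machine. ∎

**Lemma 2.7.** *A nonwasteful matching of the disjoint union of $I(\varphi_1),\dots,I(\varphi_k)$ matches all students of $I(\varphi_i)$ if and only if $\varphi_i$ is satisfiable.*

*Proof.* If they are all matched, then $\varphi_i$ is satisfiable by Lemma 2.4(b). Conversely, let $\varphi_i$ be satisfiable. By Lemma 2.4(a), the resources of $I(\varphi_i)$ can be reallocated to seat all its students, without affecting the other parts. Any unmatched student of $I(\varphi_i)$ would therefore have a claim. ∎

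### 2.2 The Complexity of Stability

Again we treat verification first, since it gives the upper bound for existence.

**Theorem 2.8.** SPR/Stable/Verif *is coNP-complete, even if every student accepts only one project.*

*Proof.* A no-instance is certified by an envious pair, or by a claiming pair with its allocation. The matching in the proof of Theorem 2.5 is fair, because its only unmatched student wants an empty project. So it is stable if and only if it is nonwasteful. ∎

**Theorem 2.9.** SPR/Stable/Exist *is $\mathrm{NP}^{\mathrm{NP}}$-complete.*

*Proof.* For membership, guess a feasible $(Y,\mu)$ and test its stability with one oracle query (Theorem 2.8). Lemma 2.10 gives hardness. ∎

**Lemma 2.10.** ∃∀-Unsat $\le_p$ SPR/Stable/Exist.

*Proof.* Given $\varphi(x,y)$, call a literal *outer* if its variable is in $x$. We make two additions to $I(\varphi)$.

1. For each outer literal $\ell$, project $p_\ell$ gets one more student of its own, the *extra student* $e_\ell$. It ranks her below its $d(\ell)$ literal students.
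2. We add Example 1.4, and make its unit resource $r^*$ compatible with every clause project as well.

Apart from the resource of its variable, which has capacity $m+1$, project $p_\ell$ is compatible with only $d(\ell)$ unit resources. Hence:

> $(*)$ An allocation gives $p_\ell$ at least $d(\ell)+1$ seats if and only if it makes $\ell$ true.

The extra students thus let a matching fix the values of $x$, while reallocations remain free to change $y$.

**(yes ⇒ yes)** Let $\sigma$ be an assignment of $x$ with no satisfying extension. Match all literal students, and the extra students of the literals that $\sigma$ makes true. This is feasible by Lemma 2.4(a) and $(*)$, applied to any extension of $\sigma$. Then add clause students until no further one can be added feasibly, and call the result $Y$. Every allocation $\nu$ that seats $Y$ has two properties.

(i) *It encodes an extension of $\sigma$.* This follows from $(*)$.

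(ii) *It sends $r^*$ to a clause project.* Suppose instead that $r^*$ is at $p_a$ or $p_b$, which are both empty. If some clause student is unmatched, we can move $r^*$ to her project and add her, against the choice of $Y$. Otherwise $\nu$ seats all students of $I(\varphi)$ without $r^*$. Then (i) and Lemma 2.4(b) give a satisfying extension of $\sigma$, a contradiction.

We check that $Y$ is stable. Every matched student has the only project she accepts, so only unmatched students matter. An allocation that supports a claim by one of them also seats $Y$, and so obeys (i) and (ii).

- An unmatched clause student has no claim, by the choice of $Y$.
- An unmatched $e_\ell$ has no claim. She needs $d(\ell)+1$ seats at $p_\ell$ while $\ell$ is false under $\sigma$, which $(*)$ and (i) forbid.
- Students $s_a$ and $s_b$ have no claim, by (ii).

None of these students is envious, since $e_\ell$ is ranked last and the others accept only empty projects.

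**(no ⇒ no)** Suppose that every assignment of $x$ has a satisfying extension, and let $(Y,\mu)$ be feasible. Choose a satisfying assignment $\alpha$ that agrees on $x$ with the assignment encoded by $\mu$. By Lemma 2.4(a), $\mu_\alpha$ gives a seat to every $p_C$ and at least $d(\ell)$ seats to every $p_\ell$. If $Y$ puts $d(\ell)+1$ students at some $p_\ell$, then $\ell$ is outer, and $\mu$ makes it true by $(*)$. So $\mu_\alpha$ makes it true as well, and seats these students.

Thus $\mu_\alpha$ seats all of $Y$ outside $p_a,p_b$ without using $r^*$, which is free to go to either $p_a$ or $p_b$. Since only $r^*$ is compatible with these two projects, $Y$ restricts to a feasible matching of Example 1.4. That matching has a claiming or envious pair, and because $r^*$ is free, the same pair is claiming or envious for $Y$. Hence no matching is stable. ∎

**Remark 2.11 (Capacities one and two).** Theorems 2.6 and 2.9 hold even if all capacities are at most two.

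Their proofs use the capacity of $r_v$ only to seat all students of $p_v$, or all students of $p_{\neg v}$. Preprocess each formula in the standard way [14]. Replace the $k\ge1$ occurrences of a variable $v$ by fresh variables $v_1,\dots,v_k$, placed in $y$ in the quantified case. Add clauses for the implications $v\to v_1\to\dots\to v_k\to v$. The answer is unchanged. Each literal on an original variable now occurs at most once, and each fresh literal at most twice. So every project has at most two students, extra students included, and we may set $q_{r_v}=2$.

In contrast, when all capacities are one, SPR/FA is a bipartite matching problem between matched students and resources. Then SPR/Nw/Find takes polynomial time and SPR/Stable/Exist is in NP.

## 3 Related Work

Theorems 2.2, 2.5, 2.6, 2.8 and 2.9 are due to Ismaili [9], whose proofs of the two main results are the only earlier ones we know. There, the hardness of SPR/Nw/Find goes from maximum three-dimensional matching through a problem called ParetoPartition, using integers with eight digit positions. The hardness of SPR/Stable/Exist goes from quantified three-dimensional matching through ∀∃-4-Partition, using six. Lemma 2.4 takes the place of both encodings.

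We do not reprove the hardness of those two partition problems, which the SPR theorems no longer need. The partition route also yields hard instances of SPR/Nw/Find in which every resource is compatible with every project, whereas ours use restricted compatibilities. From [9] we keep the membership arguments, and the idea of sharing one unit resource between Example 1.4 and the rest of the instance. The example itself appears for regional caps in Kamada and Kojima [10].

The gadget behind $I(\varphi)$ is also known. A heavy edge between two opposite literals, with unit edges from literals to clauses, is used to prove NP-hardness of weighted graph orientation. See Ebenlendr, Krčál and Sgall [7] and Asahiro et al. [1], and Chakrabarty, Chuzhoy and Khanna [3] for the max-min version, which is closest to ours. The principle that a maximal solution can answer many parallel NP queries goes back to Chen and Toda [5]. Our contribution is to bring these tools to SPR, and to obtain the second quantifier from the extra students through $(*)$.

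Among neighbouring results, Aziz, Baychkov and Biró [2] show that the corresponding existence problem is NP-complete when resources are divisible budgets. Chen, Ganian and Hamm [4] prove $\mathrm{NP}^{\mathrm{NP}}$-completeness for stable matching with diversity constraints, which is a different model. Strategyproof mechanisms are studied by Goto et al. [8] for hereditary constraints, and by Liu, Yahiro and Yokoo [12] for SPR.

## References

[1] Y. Asahiro, J. Jansson, E. Miyano, H. Ono and K. Zenmyo. Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. *Journal of Combinatorial Optimization* 22, 2011.

[2] H. Aziz, A. Baychkov and P. Biró. Cutoff stability under distributional constraints with an application to summer internship matching. arXiv:2102.02931, 2021.

[3] D. Chakrabarty, J. Chuzhoy and S. Khanna. On allocating goods to maximize fairness. *FOCS*, 2009. arXiv:0901.0205.

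[4] J. Chen, R. Ganian and T. Hamm. Stable matchings with diversity constraints: Affirmative action is beyond NP. arXiv:2001.10087, 2020.

[5] Z.-Z. Chen and S. Toda. The complexity of selecting maximal solutions. *Information and Computation* 119, 1995.

[6] S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 1971.

[7] T. Ebenlendr, M. Krčál and J. Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. *SODA*, 2008.

[8] M. Goto, F. Kojima, R. Kurata, A. Tamura and M. Yokoo. Designing matching mechanisms under general distributional constraints. *American Economic Journal: Microeconomics* 9, 2017.

[9] A. Ismaili. The complexity of student-project-resource matching-allocation problems. arXiv:1808.08813, 2018.

[10] Y. Kamada and F. Kojima. Stability concepts in matching under distributional constraints. *Journal of Economic Theory* 168, 2017.

[11] M. W. Krentel. The complexity of optimization problems. *Journal of Computer and System Sciences* 36, 1988.

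[12] K. Liu, K. Yahiro and M. Yokoo. Strategyproof mechanism for two-sided matching with resource allocation. *Artificial Intelligence* 316, 103855, 2023.

[13] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.

[14] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.

[15] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
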